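# HOW MANY ENERGY RINGS, AND WHERE? MULTICANONICAL SAMPLING WITH EXACT WEIGHTS ON THE MEAN-FIELD POTTS MODEL

Claude

*Autonomous unpublished manuscript*

In their discussion of the equi-energy sampler [10], Atchadé and Liu [1] describe a multicanonical sampler (MCS) that gives equal mass to every pair formed by one of $m$ temperatures and one of $k$ energy rings. They expect it to move easily when the temperatures and energy levels are well chosen. We ask what a good choice is. Can temperatures be traded for rings, and where should the levels go?

We answer these questions for the low-temperature mean-field Potts model on $N$ sites, with a fixed number of colors and single-spin proposals. The weights are frozen at their exact values, $m\le N$, and the rings are at least a few spin flips wide. The answer has two parts. First, we find the order of the best logarithmic relaxation time, up to $O(\log N)$, for all $k$ and $m$. Second, we find sharp constants, and these show that smoothly spaced levels can be the wrong choice. Suppose that the transition is of first order, that the disordered phase is not metastable at the target temperature, and that $1\ll k\ll\min(m,\sqrt{N/\log N})$. Then the best logarithmic relaxation time is asymptotic to $\frac{8}{25}\Lambda^2N/k^2$ for an explicit $\Lambda$. To attain it, almost all the rings must alternate between wide and narrow, in the ratio $4:1$.

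**1. The sampler and the model.** Fix $q\ge2$ and let $\mathcal X=\{1,\dots,q\}^N$. The *type* $\rho(x)$ of $x$ is its vector of color frequencies, a point of the probability simplex $\Sigma$. Put
$$U(\rho)=\frac12\sum_{l=1}^q\rho_l^2-\frac1{2q}\in[0,\bar u],\qquad \bar u=\frac{q-1}{2q},\qquad H(\rho)=-\sum_{l=1}^q\rho_l\log\rho_l,$$
and write $U(x)=U(\rho(x))$. The target is $\pi(x)\propto e^{\beta NU(x)}$, so large $U$ means low energy. The proposal $Q$ gives a uniformly chosen site a uniformly chosen color.

A *grid* consists of a ladder of inverse temperatures $\beta=\beta_0>\dots>\beta_{m-1}\ge0$ and levels $0=a_0<\dots<a_k=\bar u$, with
$$m\le N,\qquad a_j-a_{j-1}\ge4/N.$$
The second condition excludes rings so thin that they could be empty or be jumped over. The rings are $D_j=\{x:a_{j-1}<U(x)\le a_j\}$, with $\{U=0\}$ included in $D_1$. Define
$$\mu(x,i)=\frac{e^{\beta_iNU(x)}}{km\,Z_{i,j}}\quad(x\in D_j),\qquad Z_{i,j}=\sum_{x\in D_j}e^{\beta_iNU(x)}.$$
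Let $\Delta$ be the reflected simple random walk on $\{0,\dots,m-1\}$, which stays put if $m=1$.

ALGORITHM 1.1 (*MCS with exact weights*). Given $(x,i)$, toss a fair coin.

*Spin move.* On tails, propose $y\sim Q(x,\cdot)$. Move to $(y,i)$ with probability $\min[1,\mu(y,i)/\mu(x,i)]$.

*Temperature move.* On heads, propose $i'\sim\Delta(i,\cdot)$. Move to $(x,i')$ with probability $\min[1,\mu(x,i')\Delta(i',i)/(\mu(x,i)\Delta(i,i'))]$.

This is Algorithm 1.1 of [1] with the weights set to the values that its Wang–Landau recursion estimates. We do not study the learning of the weights. For $k=1$ it is simulated tempering [13], and for $m=1$ it is a binned form of the multicanonical method [3].

We also consider MCS *with joint moves*. With probability $1/2$ this variant takes a step of Algorithm 1.1. Otherwise it proposes $y\sim Q(x,\cdot)$ together with a uniform index $i'$, and accepts $(y,i')$ by the Metropolis rule.

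For a $\mu$-reversible kernel $P$, let $\mathcal E(g)=\sum\mu(z)P(z,z')(g(z)-g(z'))^2$, summed over unordered pairs. The relaxation time is $t_{\rm rel}=\sup_g\operatorname{Var}_\mu(g)/\mathcal E(g)$. We write $R_N(k,m)$ for the infimum of $t_{\rm rel}$ for Algorithm 1.1 over all grids with at most $k$ rings and at most $m$ temperatures.

Our results are expressed through the microcanonical entropy (see [5]). Call the permutations of
$$r_t=q^{-1}\bigl(1+(q-1)t,\,1-t,\dots,1-t\bigr),\qquad0\le t\le1,$$
*ridge points*. We have $U(r_t)=\bar ut^2$. For $u=\bar ut^2$, set
$$s(u)=H(r_t),\qquad b(u)=-s'(u)=\frac{\chi(t)}t,\qquad\chi(t)=\log\frac{1+(q-1)t}{1-t}.$$
Then $b$ is positive and is a smooth function of $\sqrt u$ on $[0,\bar u)$. It satisfies $b(0)=q$ and diverges logarithmically at $\bar u$.

For $q=2$, the power series of $\chi$ gives $s''\le-8/3$. For $q\ge3$, there is $u_s$ such that $s''>0$ on $(0,u_s)$ and $s''<0$ on $(u_s,\bar u)$. Indeed, $t^2\,db/dt=t\chi'-\chi$ vanishes at $0$ and has derivative $t\chi''$, where $\chi''$ is increasing and initially negative. The convex part of $s$ is what makes the transition first order.

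The critical point is $\beta_c=\inf_{u>0}(s(0)-s(u))/u$. It equals $2$ for $q=2$, and $2\frac{q-1}{q-2}\log(q-1)<q$ for $q\ge3$. **Throughout, $\beta>\beta_c$ is fixed and $N$ is large.** The function $s(u)+\beta u$ then has a unique maximizer $u_\beta$, which lies in the concave part of $s$, and it decreases beyond $u_\beta$. If $\beta\ge q$, then $b\le\beta$ on $[0,u_\beta]$. Positive constants $c,C$ may change from line to line, but never depend on $N$ or on the grid.

**2. Comparison of temperatures and energy rings.** Much is known when $k=1$. Tempering mixes rapidly for $q=2$ [12]. For $q\ge3$ it is exponentially slow, as shown by Bhatnagar and Randall [4] and by Woodard, Schmidler and Huber [15]. Ebbers and Löwe [7] prove a slow-convergence result for equi-energy sampling on the same model. The known remedies for tempering modify the tempered family using the entropy [4], and Rudzis [14] obtains polynomial relaxation for the Potts model in this way. To our knowledge, neither the joint dependence on $k$ and $m$ nor the optimal position of the levels has been determined before.

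THEOREM 2.1. *Let $\Psi(k,m)$ be as in Table 1. For all $1\le k,m\le N$,*
$$cN\Psi(k,m)-C\log N\le\log R_N(k,m)\le CN\Psi(k,m)+C\log N.$$

TABLE 1
*The trade-off between rings and temperatures*

| Regime | $\Psi(k,m)$ | $R_N$ is polynomial if and only if |
|---|---|---|
| $q=2$ | $\dfrac1{m(k+m)}$ | $m(k+m)=\Omega(N/\log N)$ |
| $q\ge3$, $\beta_c<\beta<q$ | $\dfrac1k$ | $k=\Omega(N/\log N)$ |
| $q\ge3$, $\beta\ge q$ | $\dfrac1{k^2}+\dfrac1{km}$ | $k\min(k,m)=\Omega(N/\log N)$ |

In the last row, temperatures cannot give rapid mixing by themselves, yet they reduce the number of rings needed to its square root. In the middle row, the disordered phase is metastable at the target, and this gain is lost. In both first-order regimes, rapid mixing requires $km=\Omega(N/\log N)$ weights, an order that rings alone already achieve.

We next ask where the levels should go. Temperatures are usually spaced evenly in a length defined by the variance of the energy (see, e.g., [2]). For $q\ge3$, the analogous length for rings uses the convex part of the entropy:
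$$\ell(I)=\int_I\sqrt{(s''(u))_+}\,du,\qquad\ell_j=\ell([a_{j-1},a_j]),\qquad\Lambda=\ell([0,u_s]).$$
Here $\Lambda<\infty$, because $s''(u)=O(u^{-1/2})$ near $0$.

THEOREM 2.2. *Let $q\ge3$ and $\beta\ge q$. Suppose that $k\to\infty$, $k^2\log N/N\to0$, $m/k\to\infty$ and $m\le N$. Consider sequences of grids with at most $k$ rings and at most $m$ temperatures.*

(i) *The optimal relaxation time satisfies*
$$\log R_N(k,m)\sim\frac8{25}\,\frac{\Lambda^2N}{k^2}.$$

(ii) *Suppose that $\log t_{\rm rel}\sim\log R_N(k,m)$. Then, for every $\zeta>0$, there are $k-o(k)$ indices $j$ such that $(k/\Lambda)(\ell_j,\ell_{j+1})$ is within $\zeta$ of $(\frac85,\frac25)$ or $(\frac25,\frac85)$.*

(iii) *Suppose that the levels are smoothly spaced, in the sense that for every $\zeta>0$ only $o(k)$ indices have $|\ell_{j+1}-\ell_j|>\zeta/k$. Then $\log t_{\rm rel}\ge(\frac12-o(1))\Lambda^2N/k^2$.*

(iv) *With joint moves,* (i) *holds with $\frac18$ in place of $\frac8{25}$.*

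The alternation comes from the coin toss in Algorithm 1.1. Crossing the interior of ring $j$ costs about $N\ell_j^2/8$ in the exponent. Crossing into the next ring must be done at one temperature that suits both rings, and costs about $N\ell_j\ell_{j+1}/2$. A narrow ring between two wide ones gives the chain a place to change its temperature.

Alternation is also useful with a fixed ladder, even for $q=2$. Let $p_1(u)$ and $p_2(u)$ be the distances from $b(u)$ to the nearest $\beta_i$ below it and above it, with value $\infty$ if there is none. Let $A\ge B$ be the numbers $1/p_1,1/p_2$ in decreasing order, and put
$$\psi(p_1,p_2)=\frac1{\max(A,\;A/2+B)}.$$
We take $\psi=0$ when $b(u)$ belongs to the ladder.

THEOREM 2.3. *Let $q\ge2$ and fix the ladder. If $k\to\infty$ and $k\log N/N\to0$, then the infimum of $\log t_{\rm rel}$ over grids with this ladder and at most $k$ rings is asymptotic to*
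$$\frac Nk\int_0^{u_\beta}\psi(p_1(u),p_2(u))\,du.$$

The rings constructed in the proof alternate where $B>A/2$, that is, where $b(u)$ is in the middle third of a gap of the ladder.

**3. Relaxation time for a given grid.** All three theorems rest on one formula. Put $f_i(u)=s(u)+\beta_iu$ and $J_j=[a_{j-1},a_j]$. Let $J(u)$ be the union of the intervals $J_j$ that contain $u$. Thus $J(u)$ covers *two* rings when $u$ is one of $a_1,\dots,a_{k-1}$. Define
$$G(u)=\min_i\Bigl\{\max_{v\in J(u)}f_i(v)-f_i(u)\Bigr\},\qquad\Gamma=\sup_{0\le u\le u_\beta}G(u).\tag{3.1}$$
Adding levels or temperatures never increases $G$. However, adding a level at $u$ leaves $G(u)$ unchanged, so a level placed on top of a barrier does not lower it.

THEOREM 3.1. *The following hold for the Potts model, uniformly over grids.*

(a) *If $a_{k-1}\le u_\beta$, then $\log t_{\rm rel}\le N\Gamma+O(\log N)$. If also $\beta_{m-1}\le\beta_c$, then $\log t_{\rm rel}=N\Gamma+O(\log N)$.*

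(b) *For each $\delta\in(0,u_\beta)$ there is $d>0$ such that every grid satisfies*
$$\log t_{\rm rel}\ge N\min\Bigl\{d,\sup_{\delta\le u\le u_\beta}G(u)\Bigr\}-O(\log N).$$

(c) *With joint moves, the upper bound in* (a) *and the bound* (b) *hold with the levels excluded from the suprema.*

That barrier heights govern spectral gaps goes back at least to Holley and Stroock [9]. Tempering was compared with a chain on $\mathcal X$ alone by Madras and Piccioni [11], and we use Dirichlet form comparison as in [6]. The new feature in (3.1) is the cost at the levels. It is not special to the Potts model, as the next result shows.

THEOREM 3.2. *For each $N$, let $\mathcal X$ be any finite set with a function $U:\mathcal X\to[0,\bar u]$ and a symmetric kernel $Q$. Let $s$ be a fixed function, continuous on $[0,\bar u]$ and $C^1$ on $[0,\bar u)$. Suppose that $s(u)+\beta u$ is maximal at $u_\beta\in(0,\bar u)$ and nonincreasing beyond it. Let $\tilde s$ equal $s$ on $[0,u_\beta]$ and continue linearly with slope $-\beta$. Assume that:*

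(i) *$|U(x)-U(y)|\le1/N$ whenever $Q(x,y)>0$.*

(ii) *$\log\#\{x:U(x)\in J\}=N\sup_Js+O(\log N)$, uniformly over intervals $J\subset[0,\bar u]$ of length at least $4/N$.*

(iii) *The Metropolis chain with proposal $Q$ and invariant law $\nu(x)\propto e^{-N\tilde s(U(x))}$ has relaxation time $N^{O(1)}$.*

*Then Algorithm 1.1 satisfies $\log t_{\rm rel}\le N\Gamma+O(\log N)$ if $a_{k-1}\le u_\beta$. It satisfies $\log t_{\rm rel}\ge N\Gamma-O(\log N)$ if $G(0)=0$.*

We start with the general statement and then specialize. We write $X\preceq Y$ for $X\le N^CY$, and $X\approx Y$ when $X\preceq Y\preceq X$.

PROOF OF THEOREM 3.2. Let $M_{ij}=\max_{J_j}f_i$. Splitting the rings into intervals of length between $4/N$ and $8/N$ and using (ii), we get $Z_{i,j}\approx e^{NM_{ij}}$. Since $\max(s-\tilde s)=0$, the same argument gives $\nu(x)\approx e^{-N\tilde s(U(x))}$. Therefore
$$\mu(x,i)\approx\nu(x)e^{-NF_{ij}(U(x))}\quad(x\in D_j),\qquad F_{ij}(u)=M_{ij}-\tilde s(u)-\beta_iu.\tag{3.2}$$
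The functions $F_{ij}$ are uniformly Lipschitz. For $u\le u_\beta$,
$$G(u)=\min_i\max_{j:\,u\in J_j}F_{ij}(u).$$

*Upper bound.* Suppose that $a_{k-1}\le u_\beta$. For $u\ge u_\beta$ we have $F_{ik}(u)\ge F_{ik}(u_\beta)\ge0$ and $F_{0k}(u)=0$. So $F_{ij}\ge0$ on $J_j$ for all $i,j$, and
$$\mu(x,i)\preceq\nu(x).\tag{3.3}$$
We claim that whenever $Q(x,y)>0$, there is an index $i$ with
$$\min\{\nu(x),\nu(y)\}\preceq e^{N\Gamma}\min\{\mu(x,i),\mu(y,i)\}.\tag{3.4}$$
If $x$ and $y$ lie in different rings, these rings are adjacent, and their common level $a_j$ is within $1/N$ of $U(x)$ and $U(y)$. We then take $i$ attaining $G(a_j)$. If they lie in the same ring, we take $i$ attaining $G(U(x))$ when $U(x)\le u_\beta$, and $i=0$ otherwise. In each case (3.4) follows from (3.2) and the Lipschitz property.

Let $i_x$ maximize $\mu(x,\cdot)$. Given $g$, put $\bar g(x)=g(x,i_x)$ and
$$V(x)=\sum_{l=0}^{m-2}\min\{\mu(x,l),\mu(x,l+1)\}\,(g(x,l+1)-g(x,l))^2.$$
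The temperature moves give $\sum_xV(x)\le4\mathcal E(g)$. Since $\log Z_{i,j}$ is a convex function of $\beta_i$, we have $\mu(x,l)\ge\mu(x,i)$ for every $l$ between $i$ and $i_x$. By the Cauchy–Schwarz inequality,
$$\mu(x,i)(g(x,i)-\bar g(x))^2\le mV(x).\tag{3.5}$$
Let $\mathcal E_\nu$ be the Dirichlet form of the chain in (iii). From (3.5), (3.3) and (iii),
$$\operatorname{Var}_\mu(g)\le2m^2\sum_xV(x)+2\sum_{x,i}\mu(x,i)(\bar g(x)-\nu(\bar g))^2\preceq\mathcal E(g)+\mathcal E_\nu(\bar g).$$
For $Q(x,y)>0$ and $i$ as in (3.4), we pass from $\bar g(x)$ to $\bar g(y)$ through $g(x,i)$ and $g(y,i)$. By (3.5),
$$\begin{aligned}&\min\{\nu(x),\nu(y)\}(\bar g(x)-\bar g(y))^2\\&\qquad\preceq e^{N\Gamma}\bigl[V(x)+V(y)+\min\{\mu(x,i),\mu(y,i)\}(g(x,i)-g(y,i))^2\bigr].\end{aligned}$$
Multiplying by $Q(x,y)$ and summing gives $\mathcal E_\nu(\bar g)\preceq e^{N\Gamma}\mathcal E(g)$. This proves the upper bound.

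*Lower bound.* Let $\Phi(u)$ be the stationary flow from $\{U>u\}$ to $\{U\le u\}$. We claim that for every grid,
$$\Phi(u)\preceq e^{-NG(u)},\qquad0<u\le u_\beta.\tag{3.6}$$
Put $S_{ij}=\{(x,i):x\in D_j,\ |U(x)-u|\le1/N\}$. By (3.2), $\mu(S_{ij})\preceq e^{-NF_{ij}(u)}$. If $u$ is interior to $J_j$, every crossing edge has an endpoint in some $S_{ij}$, so reversibility gives $\Phi(u)\le\sum_i\mu(S_{ij})$. If $u=a_j$, every crossing edge joins $S_{ij}$ to $S_{i,j+1}$ for one and the same $i$, so
$$\Phi(u)\le\sum_i\min\{\mu(S_{ij}),\mu(S_{i,j+1})\}.$$
This proves (3.6).

Since $\mu(x,0)\ge\pi(x)/(km)$, assumption (ii) gives $\mu(U>u_\beta)\approx1$. If $G(0)=0$, then $F_{i1}(0)=0$ for some $i$, so $\mu(U\le4/N)\approx1$ by (3.2) and (ii). Taking $g=\mathbf 1_{\{U>u\}}$ now gives $t_{\rm rel}\succeq e^{NG(u)}$ for $4/N\le u\le u_\beta$. For $u<4/N$ the same bound holds because $G(u)=O(1/N)$ and $t_{\rm rel}\ge1/2$. □

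PROOF OF THEOREM 3.1. We have $|U(\rho)-U(\rho')|\le\|\rho-\rho'\|_\infty$, which gives assumption (i) of Theorem 3.2. The other two assumptions require some geometry. It is classical that ridge points maximize $H$ at fixed $U$ [5, 8]. We need the following local version of this fact.

LEMMA 3.1. *Every $\rho\in\Sigma$ lies in a connected subset of $\{\rho':U(\rho')=U(\rho),\ H(\rho')\ge H(\rho)\}$ that contains a ridge point. Moreover $H(\rho)\le s(U(\rho))$, with equality only at ridge points.*

PROOF. A point off the ridge has three coordinates $z_1\ge z_2>z_3\ge0$. Let $p(v)=(v-z_1)(v-z_2)(v-z_3)$. For small $\varepsilon>0$, the equation $p(v)=\varepsilon$ has three distinct positive roots $v_1,v_2,v_3$, which tend to $z_1,z_2,z_3$ as $\varepsilon\to0$. They have the same sum and the same sum of squares as the $z_l$. Replacing $z_l$ by $v_l$ thus defines a path in $\Sigma$ on which $U$ is constant. With $\varphi(v)=-v\log v$,
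$$\frac d{d\varepsilon}\sum_l\varphi(v_l)=\sum_l\frac{\varphi'(v_l)}{p'(v_l)}>0,$$
because the right-hand side is a second divided difference of $\varphi'$, and $\varphi'''(v)=v^{-2}$. So $H$ strictly increases along the path.

Now take the component of $\rho$ in the compact set of the statement. By the above, any maximizer of $H$ on this component is a ridge point. Both assertions follow. □

LEMMA 3.2. *The Potts model satisfies assumption* (ii) *of Theorem 3.2.*

PROOF. There are at most $(N+1)^q$ types, and the number of configurations of type $\rho$ is $\approx e^{NH(\rho)}$. Lemma 3.1 therefore gives the upper bound.

For the lower bound, choose $u\in J$ at distance at least $2/N$ from both endpoints and within $2/N$ of a maximizer of $s$ on $\bar J$. Some type is within $1/N$, in the sup norm, of a ridge point with $U=u$. This type has $U\in J$. Both $H$ and $s$ change by $O(\log N/N)$ over distances $O(1/N)$, so its entropy is at least $\sup_Js-O(\log N/N)$. □

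LEMMA 3.3. *The Potts model satisfies assumption* (iii) *of Theorem 3.2.*

PROOF. Let $\omega(x)$ be the $\nu$-mass of all configurations with the type of $x$. Then $\omega(x)\approx e^{-NW(\rho(x))}$, where $W=\tilde s(U)-H$. Along the ridge, $W$ vanishes up to $u_\beta$ and is nondecreasing afterward. By Lemma 3.1, each $\rho$ therefore lies in the same component of $\{W\le W(\rho)\}$ as the center $r_0$.

Fix a type $\rho^\circ$ within $1/N$ of $r_0$. Join $\rho(x)$ to $r_0$ by a finite chain in this component, with steps of size at most $1/N$. Round its points to types, join consecutive types by $O(1)$ single-spin changes, and erase loops. The resulting path of types lifts to a path of at most $(N+1)^q$ spin moves from $x$ to a configuration of type $\rho^\circ$, on which $\omega\succeq\omega(x)$.

Two configurations of type $\rho^\circ$ differ by at most $N$ transpositions. Each transposition takes two spin moves, through configurations with $\omega\approx1$. So any $x$ and $y$ are joined by a path of length $N^{O(1)}$ on which $\omega\succeq\omega(x)\omega(y)$.

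Let $\sigma$ be a uniform permutation of the sites, and let $(z,z')$ be an edge of this path. The pair $(\sigma z,\sigma z')$ is uniform on an orbit of size at least $\omega(z)/\nu(z)$. Each edge of the orbit carries flow at least $\nu(z)/(CN)$, because $\tilde s$ is Lipschitz. Hence $\mathbb E(g(\sigma z)-g(\sigma z'))^2\preceq\mathcal E_\nu(g)/\omega(z)$. By the Cauchy–Schwarz inequality along the path,
$$\operatorname{Var}_\nu(g)=\frac12\sum_{x,y}\nu(x)\nu(y)\,\mathbb E(g(\sigma x)-g(\sigma y))^2\preceq\mathcal E_\nu(g)\Bigl(\sum_x\frac{\nu(x)}{\omega(x)}\Bigr)^2.$$
The last sum is the number of types. □

Part (a) now follows from Theorem 3.2, since $\beta_{m-1}\le\beta_c$ implies $G(0)=0$.

For (b), fix $u\in[\delta,u_\beta]$ and let
$$S=\{(x,i):U(x)>u,\ \rho_1(x)>\rho_l(x)\text{ for all }l\ne1\}.$$
By symmetry, $\mu(S)\le1/q$. Rounding the point $r_t$ with $U(r_t)=u_\beta+2/N$ gives a type of $\pi$-mass $\approx1$ that meets the conditions defining $S$. Thus $\mu(S)\mu(S^c)\approx1$.

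An edge leaving $S$ either crosses $u$, or ends at a configuration with $U\ge\delta$ whose two largest frequencies differ by at most $1/N$. For large $N$, the types of such configurations lie in a fixed compact set that contains no ridge point. By Lemma 3.1, $H\le s(U)-d$ on this set for some $d>0$. Also $\mu(y,i)\preceq e^{-Ns(U(y))}$, because $M_{ij}\ge f_i(U(y))$ for $y\in D_j$. These endpoints therefore have total mass $\preceq e^{-Nd}$. Together with (3.6), this gives
$$\mathcal E(\mathbf 1_S)\preceq e^{-NG(u)}+e^{-Nd},$$
which proves (b).

For (c), the proof of (3.6) at points other than levels applies unchanged with joint moves, and so does the rest of the proof of (b). Let $\Gamma^\circ$ be the supremum of $G$ over the points of $[0,u_\beta]$ that are not levels. When $a_{k-1}\le u_\beta$, (3.2) and the continuity of $\min_iF_{ij}$ give $\nu(x)\preceq e^{N\Gamma^\circ}\mu(x,i_x)$ for every $x$. The joint edges from $(x,i_x)$ to $(y,i_y)$ then give $\mathcal E_\nu(\bar g)\preceq e^{N\Gamma^\circ}\mathcal E(g)$ directly. The rest of the upper bound is as before. □

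**4. Optimization of the grid.** It remains to minimize $G$. We use three elementary bounds, valid for $u\le u_\beta$.

First, let $[a,a']\subset J(u)\cap(0,\bar u)$ contain $u$. The number $\max\{f_i(a),f_i(a')\}$ is at least the value at $u$ of the chord of $f_i$. So for every ladder,
$$G(u)\ge\tfrac12(u-a)(a'-u)\min_{[a,a']}s''.\tag{4.1}$$

For the upper bounds, let $[a,a']=J(u)\cap[0,u_\beta]$. Every $f_i$ decreases beyond $u_\beta$, so its maximum on $J(u)$ is attained in $[a,a']$. Since $f_i'=\beta_i-b$,
$$G(u)\le(a'-a)\min_i\max_{[a,a']}|b-\beta_i|.\tag{4.2}$$

Finally, take the *uniform ladder* $\beta_i=\beta(1-i/m)$. Suppose that $a>0$, and put $\tau=\max_{[a,a']}(s'')_+$ and $\beta'=b(u)-\frac\tau2(a+a'-2u)$. For $v\in[a,a']$, Taylor's formula gives
$$s(v)+\beta'v-s(u)-\beta'u\le\tfrac\tau2(v-u)(v+u-a-a')\le\tfrac\tau2(u-a)(a'-u).$$
If $\beta'\in[0,\beta]$, some $\beta_i$ is within $\beta/m$ of $\beta'$. In that case,
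$$G(u)\le\tfrac\tau2(u-a)(a'-u)+\beta(a'-a)/m.\tag{4.3}$$

PROOF OF THEOREM 2.1. *Upper bounds.* Use the uniform ladder. As interior levels take $u_\beta(j/k)^2$, $1\le j<k$, rounded down to multiples of $4/N$, with zeros and repetitions removed. Each interval $J(u)\cap[0,u_\beta]$ has length at most $C/k$. Since $b$ is Lipschitz in $\sqrt u$ on $[0,u_\beta]$, it varies by at most $C(1/k+N^{-1/2})$ on such an interval. By (4.2), $\Gamma\le C/k$ in all cases. If $\beta\ge q$, then $b\le\beta$ on $[0,u_\beta]$, and
$$\Gamma\le\frac Ck\Bigl(\frac1k+\frac1{\sqrt N}+\frac1m\Bigr)\le C\Bigl(\frac1{k^2}+\frac1{km}+\frac1N\Bigr).$$
This covers every case except $q=2$ with $k<m$. There we use a single ring, and strong concavity gives $G(u)\le C\min_i|f_i'(u)|^2\le C/m^2$. Now apply Theorem 3.1(a).

*Lower bounds.* Fix a nondegenerate compact interval $I\subset(0,u_\beta)$. If $q\ge3$, take it inside $(0,u_s)$. If also $\beta<q$, take it so close to $0$ that $b\ge\beta+c$ on $I$. In all cases $|b'|\ge c$ on $I$. Since $\Psi\le2$, Theorem 3.1(b) reduces the claim to $\sup_IG\ge c\Psi$.

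Remove from $I$ the points where $|b-\beta_i|<\eta/m$ for some $i$. For a small constant $\eta$, this removes at most $m$ intervals, of total length at most $|I|/2$. Cutting the remainder at the levels leaves at most $k+m$ intervals, one of which has length at least $|I|/(2(k+m))$. On that interval every $f_i$ is monotone, with $|f_i'|\ge\eta/m$. At its midpoint,
$$G\ge\frac c{m(k+m)}.\tag{4.4}$$
This settles $q=2$.

For $q\ge3$, some $J_j\cap I$ has length at least $|I|/k$. If $\beta<q$, then every $f_i'\le-c$ there, so $G\ge c/k$ at its midpoint. If $\beta\ge q$, then (4.1) gives $G\ge c/k^2$ at its midpoint. This is enough when $m\ge k$, and (4.4) is enough when $m<k$. □

PROOF OF THEOREM 2.2. *Lower bounds and alternation.* Suppose that, along a subsequence,
$$\log t_{\rm rel}\le(\kappa+o(1))\Lambda^2N/k^2$$
for a constant $\kappa>0$. Fix a nondegenerate compact interval $I\subset(0,u_s)$. By Theorem 3.1(b), $\sup_IG\le(\kappa+o(1))\Lambda^2/k^2$. By (4.1), every $J_j\cap I$ has length $O(1/k)$. Hence $s''$ is constant up to a factor $1+o(1)$ on any two adjacent rings inside $I$, uniformly in the pair.

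Apply (4.1) at the midpoints and at the common endpoints of the rings inside $I$. For some $\varepsilon=(\kappa+o(1))\Lambda^2/k^2$, we obtain $\ell_j^2/8\le\varepsilon$ and $\ell_j\ell_{j+1}/2\le\varepsilon$. With $y_j=\ell_j/\sqrt{2\varepsilon}$, these rings satisfy
$$y_j\le2,\qquad y_jy_{j+1}\le1,\qquad\sum_jy_j=\Bigl(\frac{\ell(I)}\Lambda+o(1)\Bigr)\frac k{\sqrt{2\kappa}}.\tag{4.5}$$

On the compact set $\{0\le y,y'\le2,\ yy'\le1\}$, the maximum of $y+y'$ is $5/2$. It is attained only at $(2,\frac12)$ and $(\frac12,2)$. Summing over adjacent pairs gives $2\sum y_j\le\frac52k+4$. Letting $I$ increase to $(0,u_s)$, we get $1/\sqrt{2\kappa}\le5/4$, that is, $\kappa\ge8/25$.

For (ii), take $\kappa=8/25$, so that $\sqrt{2\varepsilon}\sim4\Lambda/(5k)$. Outside the $\zeta$-neighborhoods of the two maximizers, $y+y'\le\frac52-\zeta'$ for some $\zeta'\in(0,1)$. If $n_\zeta$ pairs lie in these neighborhoods, then
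$$2\sum_jy_j\le\tfrac52k-\zeta'(k-n_\zeta)+4.$$
By (4.5), $\zeta'(k-n_\zeta)\le\frac52(1-\ell(I)/\Lambda)k+o(k)$. Letting $I$ increase proves (ii).

For (iii), note that $y_jy_{j+1}\le1$ implies $y_j\le1+|y_{j+1}-y_j|$. Since $y_j\le2$, smooth spacing gives $\sum y_j\le k+o(k)$, and so $\kappa\ge1/2$.

With joint moves, Theorem 3.1(c) still gives the first and last relations in (4.5). Hence $\kappa\ge1/8$.

*Upper bounds.* Use the uniform ladder. Fix a small $\eta>0$, and put $\delta=\eta^2$, $n=\lfloor\eta k\rfloor$ and $n'=\lfloor(k-n-1)/2\rfloor$. We use two families of levels. The first is $\delta(j/n)^2$, $1\le j\le n$. For the second, let
$$\gamma=\sqrt{(s'')_+}+\eta,\qquad w=\frac1{2n'}\int_{\delta/2}^{u_\beta}\gamma(u)\,du\le\frac{\Lambda+O(\eta)}k.$$
Divide $[\delta/2,u_\beta]$ into $2n'$ intervals on which the integral of $\gamma$ is alternately $\frac85w$ and $\frac25w$, and take their left endpoints.

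Round all these levels down to multiples of $4/N$ and take their union. This is a grid with at most $k$ rings. Since $k^2=o(N)$, rounding changes the spacings within each family by a factor $1+o(1)$. By monotonicity, we may bound $G(u)$ using either family alone.

For $u\le3\delta/4$, the first family and (4.2) give
$$G(u)\le\frac{C\delta}{\eta k}\Bigl(\frac{\sqrt\delta}{\eta k}+\frac1m\Bigr)\le\frac{C\eta}{k^2},$$
with $C$ independent of $\eta$.

For $u\ge3\delta/4$, use the second family. For fixed $\eta$, we have $a'-a=O(1/k)$, and $\gamma$ is constant on $[a,a']$ up to a uniform factor $1+o(1)$. We check that (4.3) applies. If $\tau=0$, then $\beta'=b(u)\in[0,\beta]$. Otherwise $u\le u_s+o(1)$, and
$$b(u_s)-o(1)\le\beta'\le b(3\delta/4)+o(1),$$
where $b(u_s)>0$ and $b(3\delta/4)<q\le\beta$. So $\beta'\in[0,\beta]$ for large $N$. Since $m/k\to\infty$, (4.3) gives
$$G(u)\le\frac12\Bigl(\int_a^u\gamma\Bigr)\Bigl(\int_u^{a'}\gamma\Bigr)+o(k^{-2}).$$
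Up to a factor $1+o(1)$, the product of the two integrals is at most $(\frac45w)^2$ inside a ring, and is $\frac85w\cdot\frac25w$ at a level. Both equal $\frac{16}{25}w^2$. Thus
$$\limsup k^2\Gamma\le\tfrac8{25}\Lambda^2+O(\eta).$$
Applying Theorem 3.1(a) and letting $\eta\to0$ completes (i).

For (iv), give every interval of the second family the integral $w$. Away from the levels, the product is then at most $(1+o(1))w^2/4$, and Theorem 3.1(c) applies. □

PROOF OF THEOREM 2.3. Call a closed interval $I\subset[0,u_\beta]$ *regular* if $b$ avoids the ladder on $I$. Every $f_i$ is monotone on such an interval. So if $[a,a']=J(u)\cap[0,u_\beta]\subset I$, then
$$G(u)=\min\Bigl\{\int_a^up_1,\ \int_u^{a'}p_2\Bigr\},\tag{4.6}$$
where a term with $p_l=\infty$ is omitted. For any $u\in I$, the same expression with $[a,a']=J(u)\cap I$ is a lower bound for $G(u)$.

Consider first the right-hand side of (4.6) with constant $p_1$ and $p_2$. It is at most $\varepsilon$ inside rings of widths $w_j$ and at their common endpoints exactly when
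$$w_j\le\varepsilon(A+B)\qquad\text{and}\qquad\bigl(w_j\le\varepsilon/p_1\ \text{ or }\ w_{j+1}\le\varepsilon/p_2\bigr).\tag{4.7}$$
Under (4.7), a ring wider than $\varepsilon A$ has a neighbor of width at most $\varepsilon B$. This neighbor is always on the right if $A=1/p_1$, and always on the left otherwise. The resulting pairs are disjoint, and each has total width at most $\varepsilon(A+2B)$. Apart from one ring at an end, the mean width is therefore at most $\varepsilon/\psi$. This value is attained, subject to (4.7), by constant widths $\varepsilon A$ if $B\le A/2$. If $B>A/2$, it is attained by alternating widths $\varepsilon(A+B)$ and $\varepsilon B$.

For the lower bound, suppose that $\log t_{\rm rel}\le(\kappa+o(1))N/k$ along a subsequence, with $\kappa>0$. Fix finitely many disjoint regular intervals in $(0,u_\beta]$. By Theorem 3.1(b), $G\le\varepsilon=(\kappa+o(1))/k$ on each of them. On such an interval $I$, every piece $J_j\cap I$ has length $O(\varepsilon)$, and the rings inside $I$ satisfy (4.7) with $p_l$ replaced by $\inf_Ip_l$. So $I$ contains at least
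$$\varepsilon^{-1}|I|\,\psi\bigl(\inf\nolimits_Ip_1,\inf\nolimits_Ip_2\bigr)-O(1)$$
rings. The function $b$ meets the ladder at finitely many points. Summing over $I$, and then refining the intervals so that they exhaust $[0,u_\beta]$ up to a null set, gives $\kappa\ge\int_0^{u_\beta}\psi$.

For the upper bound, fix $\eta>0$. Choose finitely many closed intervals whose interiors, relative to $[0,u_\beta]$, cover $[0,u_\beta]$. Each is either regular, or has $|b-\beta_i|\le\eta$ throughout for some $i$. Put $\psi_I=\psi(\sup_Ip_1,\sup_Ip_2)$ in the first case and $\psi_I=2\eta$ in the second. With short intervals and small overlaps,
$$\sum_I|I|\psi_I\le\int_0^{u_\beta}\psi+O(\eta).$$
Fill each regular interval with the optimal pattern for $\sup_Ip_1$ and $\sup_Ip_2$. Fill each of the others with rings of width $\varepsilon/(2\eta)$. Round the levels down to multiples of $4/N$ and take their union. This uses at most $\varepsilon^{-1}\sum_I|I|\psi_I+O(1)$ rings, so we may take $\varepsilon\sim k^{-1}\sum_I|I|\psi_I$.

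For large $N$, every set $J(u)\cap[0,u_\beta]$ lies inside one interval of the cover. Since $\varepsilon N\to\infty$, monotonicity, (4.6) and (4.2) give $\Gamma\le(1+o(1))\varepsilon$. Apply Theorem 3.1(a) and let $\eta\to0$. □
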